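# Limits of Robustness in Online Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-online correlation clustering, an algorithm sees a sample of the $n$ vertices and then irrevocably clusters the others as they arrive in adversarial order. Lattanzi et al. showed that Pivot is $O(1/\delta)$-competitive given a random $\delta$-fraction of the vertices. This remains true if up to half of the sample consists of additional vertices fixed by an adversary before the draw. We show that the order of these two steps is essential.

Against an adversary who sees the random sample and may only *insert* vertices, Pivot has ratio $\Omega(\min\{n,1/\delta^2\})$ under every rule for ordering the observed sample. For the usual random order, this bound is tight within a factor $O(\log^2 n)$, and the ratio rises to $\Omega(1/\delta^4)$ when $n$ is sufficiently large in terms of $\delta$.

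Other algorithms can avoid this loss. For every distribution of the sample $S$, we prove that the optimal competitive ratio is $\Theta(1+\max_L |L|\,\mathbb P(S\cap L=\emptyset))$, where $L$ ranges over vertex sets. One deterministic polynomial-time algorithm attains this bound for all distributions. In particular, it is $O(1/\delta)$-competitive under any number of insertions.

## 1 Introduction

Correlation clustering [Bansal et al., 2004] asks for a partition of a set of items, each pair of which is marked similar or dissimilar, that contradicts as few marks as possible. When the items arrive online and assignments are final, every algorithm has competitive ratio $\Omega(n)$ [Mathieu et al., 2010].

Lattanzi et al. [2021] showed that a little advance information removes this obstacle. They run the Pivot algorithm of Ailon et al. [2008] on a sample, in random order, and continue it on the online arrivals. Their sample has $\epsilon n$ vertices. An adversary first picks $\alpha n$ of them, and the other $\delta n=(\epsilon-\alpha)n$ are then drawn at random. They prove that Pivot is $O(\epsilon/\delta^2)$-competitive. For $\alpha<\epsilon/2$ this is $O(1/\delta)$, which they show is optimal.

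They also observe that an adversary who moves second and may *remove* sampled vertices forces ratio $\Omega(\alpha n)$ on every algorithm. This leaves the adversary who moves second and only *adds* vertices. Such an adversary destroys no information. It also models a natural practice: enlarging a random sample with data related to the items drawn.

Does the guarantee for Pivot survive these additions? More generally, which property of a sample decides how well one can cluster online?

**Our Contributions.** We first show that the guarantee does not survive. Against an adversary who inserts vertices after seeing a random $\delta$-fraction:

- Pivot has ratio $\Omega(\min\{n,1/\delta^2\})$ under every rule that orders the sample based on the observed subgraph (Theorem 1). For $\delta=1/\sqrt n$, the insertions cancel the whole benefit of the sample, up to a constant factor.
- With the usual random order, Pivot has ratio $O(\min\{n,\log^2 n/\delta^2\})$ (Theorem 2).
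- The logarithmic factor cannot simply be dropped. With the random order, $\delta\le 1/5$ and $n$ sufficiently large, the ratio is $\Omega(1/\delta^4)$ (Theorem 3).

In both lower bounds the number of insertions is bounded by a function of $\delta$. For large $n$ they are a vanishing fraction of the sample, and the ratio would be $O(1/\delta)$ had the adversary moved first.

We then answer the second question up to a constant factor. For any distribution of the sample $S$, let
$$h=\max_{L\subseteq V}\ |L|\cdot\mathbb P(S\cap L=\emptyset).$$
The lower bound of Lattanzi et al. hides a hard instance in a set that the sample misses. We prove that this is the only obstruction: the optimal ratio is $\Theta(1+h)$, and one algorithm attains it without knowing the distribution (Theorems 4 and 5).

This gives ratio $O(1/\delta)$ under adaptive insertions. It gives the tight ratio $\Theta(\frac{1-\alpha}{\epsilon-\alpha})$ in the original corruption model for all $\alpha<\epsilon$. It also yields a sample distribution on which Pivot is a factor $\Omega(\sqrt n)$ from optimal.

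**Additional related work.** Davies et al. [2026] extend the uncorrupted model to all $\ell_p$-norms of the disagreement vector. Hebbar et al. [2026] let an adversary modify $k$ elements after the sample is drawn, for covering, facility location and Steiner tree. We know of no earlier analysis of correlation clustering under adaptive insertions or general sample distributions.

In learning theory, Larsen et al. [2026] show that adaptively inserted, correctly labelled examples can harm optimal learners. Blanc and Valiant [2024] reduce adaptive adversaries to oblivious ones by subsampling a much larger i.i.d. sample.

Our algorithm uses two known ideas. Grouping vertices by similar neighborhoods comes from Bansal et al. [2004], Cohen-Addad et al. [2021], and Assadi and Wang [2022]. Following clusters over time by their overlap appears in Mathieu et al. [2010] and Cohen-Addad et al. [2022], whose algorithms may merge clusters or reassign vertices. Ours does neither.

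## 2 Semi-Online Model with Adaptive Insertions

The input is a complete signed graph $G$ on a set $V$ of $n\ge2$ vertices. Two vertices are *adjacent* if their edge is positive. We write $N[v]$ for $v$ together with its neighbors, and $N[P]=\bigcup_{v\in P}N[v]$. A *disagreement* is a positive edge between clusters or a negative edge inside one.

Fix an optimal clustering, with OPT disagreements, and let $C(v)$ be the cluster containing $v$. Put $\mathrm{err}(v)=|N[v]\,\triangle\, C(v)|$, so that $\sum_v\mathrm{err}(v)=2\,\mathrm{OPT}$.

**Definition 1** (Semi-Online Clustering). *After $G$ is fixed, a random set $S\subseteq V$ is drawn. The algorithm sees $G[S]$ and clusters $S$. The other vertices then arrive in an order that may depend on $G$ and $S$. Each reveals its edges to the vertices already present and is irrevocably placed in an old or a new cluster. The competitive ratio is the least $\rho\ge1$ such that the algorithm's cost ALG always satisfies $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}$.*

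**$\delta$-Random Sample with Adaptive Insertions**

1. A uniformly random set $R$ of $\delta n$ vertices is drawn, where $\delta n$ is a positive integer.
2. An adversary sees $G$ and $R$ and chooses $S\supseteq R$.
3. The algorithm receives $G[S]$ without being told which vertices form $R$.

The adversary never sees the algorithm's random choices.

**Pivot.** Given an order on $V$, a vertex is a *pivot* if none of its earlier neighbors is a pivot. Each vertex $v$ joins the cluster of the earliest pivot in $N[v]$. *Semi-online Pivot* takes $S$ in uniformly random order, followed by $V\setminus S$ in arrival order. More generally, an *ordering rule* chooses the order of $S$ as any randomized function of $G[S]$, $n$ and $\delta$.

## 3 Warm-Up: Hiding a Random Sample from Pivot

We begin with a small example that contains the main idea.

**Theorem 1.** *Under adaptive insertions, Pivot with any ordering rule has competitive ratio $\Omega(\min\{n,1/\delta^2\})$. The adversary needs at most $1/\delta^2$ insertions.*

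An upper bound nearly matches this.

**Theorem 2.** *Under any number of adaptive insertions, semi-online Pivot has competitive ratio $O(\min\{n,\log^2 n/\delta^2\})$.*

The analysis of Lattanzi et al. rests on sparsification: a vertex with many unclustered neighbors soon has one of them chosen as a pivot. Our adversary prevents this by surrounding the sampled neighbors with vertices that look the same in $G[S]$.

*Proof of Theorem 1.* Let $k=\lfloor\min\{\sqrt n,1/\delta\}/8\rfloor$. We may assume $k\ge4$, since otherwise the claim is trivial.

Take $k$ disjoint positive cliques, each with $k$ *leaves* and $k$ *guards*. Add a *center* $c$ adjacent to all $k^2$ leaves, and pad with isolated vertices. Leaving $c$ alone shows that $\mathrm{OPT}\le k^2$. The adversary inserts all guards of every clique that meets $R$. If $c\notin R$, then $c$ is the first online arrival.

Name the vertices by a uniformly random permutation. It suffices to bound the cost averaged over the names. Consider three bad events.

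- The center is in $R$. This has probability $\delta\le1/8$.
- More than half of the cliques meet $R$. Each does so with probability at most $2k\delta\le1/4$, so by Markov's inequality this has probability at most $1/2$.
- The center is not in $R$, and some sampled leaf is a pivot.

To bound the third event, fix $R$ with $c\notin R$. Then $G[S]$ is a disjoint union of cliques. Permuting the names within one of them does not change what the rule sees, so its pivot is uniform among its vertices. A sampled leaf shares its clique with $k$ guards in $S$, and so is a pivot with probability at most $1/k$. The expected number of sampled leaves is $\delta k^2$. Hence the third event has probability at most $\delta k\le1/8$.

With probability at least $1/4$, no bad event occurs. Then $c$ is a pivot and takes all the leaves of at least $k/2$ cliques. Its cluster contains at least $\binom{\lceil k/2\rceil}{2}k^2\ge k^4/16$ negative edges. The ratio is therefore at least $k^2/64$. $\square$

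**Proof Overview of Theorem 2.** Consider the neighbors of degree at most $D$ of a vertex $p$. If $p$ becomes a pivot, then with high probability only $O(D\log n)$ earlier pivots took sampled vertices from this set. There are few ways to choose so few pivots, so $R$ is representative of what they leave behind, whatever the adversary inserts. This weaker form of sparsification costs a factor $\log^2 n/\delta$. Relating degrees to OPT costs another $1/\delta$. The proof is in Section A.

## 4 A Stronger Lower Bound on Large Graphs

Theorems 1 and 2 might suggest that the ratio of Pivot is always $O(1/\delta^2)$. This is false.

**Theorem 3.** *Let $\delta\le1/5$ and let $n$ be sufficiently large in terms of $\delta$. Under adaptive insertions, semi-online Pivot has competitive ratio $\Omega(1/\delta^4)$. The adversary needs only $2^{O(1/\delta^2)}$ insertions.*

**Proof Overview of Theorem 3.** We attach to each leaf a gadget with $O(m)$ disagreements, where $\log m=\Theta(1/\delta^2)$. A sampled leaf becomes a pivot with probability $O(\delta/m)$, while an unsampled leaf escapes its gadget with constant probability. Each leaf is adjacent to $m$ centers, so it is enough that a $1/m$ fraction of the centers become pivots. This allows centers of degree about $m\log m/\delta^2$. The cost per leaf is proportional to that degree.

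### 4.1 The Construction

Let $k=\lfloor1/\delta\rfloor\ge5$, $g=k^2$, $a=\lfloor 2^g/g\rfloor$ and $m=ga$. Then $2^{g-1}\le m\le2^g$. By Bertrand's postulate there is a prime $d$ with
$$\tfrac18k^2m\ln m\le d\le\tfrac14k^2m\ln m .$$
In particular, $d\ge m\ge2^{24}$.

The *leaves* are the $d^2$ points of $\mathbb F_d^2$. The *centers* are the $md$ lines with slope in $\{0,\dots,m-1\}$. Each center is adjacent to its $d$ points. Thus each leaf is adjacent to $m$ centers, and two centers share at most one leaf.

Each leaf $w$ also has $g+1$ private positive cliques. Their vertices are either *near* (adjacent to $w$) or *far* (not adjacent to $w$).

- One *home* clique has $km$ near vertices and $m$ far vertices.
- Each of $g$ *side* cliques has $a$ near vertices and $ka$ far vertices.

All other edges are negative, and we pad with isolated vertices. Cluster each leaf with its home clique, keep each side clique as a cluster, and leave the centers alone. This shows that $\mathrm{OPT}\le d^2(m+ga+m)=3md^2$.

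If $w\in R$, the adversary inserts all near vertices of $w$. Otherwise it inserts all far vertices of $w$. In the online phase, the centers arrive first.

Without the padding, the graph has $2^{O(1/\delta^2)}$ vertices. As $n\to\infty$, the restriction of $R$ to these vertices converges in distribution to independent sampling at rate $\delta$. Isolated vertices do not affect the cost, so it suffices to analyze independent sampling. We order $S$ by independent exponential clocks of rate one.

### 4.2 Bounding the Probabilities for One Leaf

Call a leaf $w$ *free* if $w\notin R$ and the first vertex of $S$ in each of its cliques is far. Those first vertices are pivots, so no near vertex of a free leaf is a pivot.

Call $w$ *dangerous* if $w\in R$ and the first vertex of $S$ in each of its cliques is either far or later than $w$. A sampled leaf that is not dangerous has an earlier near pivot, so it is not a pivot.

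Both events depend only on $w$ and its cliques. They are therefore independent across leaves.

**Lemma 1.** *A leaf is free with probability at least $1/7$, and dangerous with probability $\beta\le2/(k^2m)$.*

*Proof.* Consider a clique of $w$ with $x$ near and $y$ far vertices. If $w\notin R$, its first vertex in $S$ is far with probability
$$\mathbb E\frac{y}{y+\mathrm{Bin}(x,\delta)}\ge\frac y{y+\delta x},$$
by Jensen's inequality. Since $\delta\le1/k$, the leaf is free with probability at least $(1-\delta)\cdot\frac12\cdot(1+k^{-2})^{-g}\ge\frac{0.8}{2e}>\frac17$.

Now suppose that $w\in R$ and that its clock is $t$. The first vertex of $S$ in the clique is near and earlier than $w$ with probability
$$\mathbb E\Big[\frac{x}{x+B}\big(1-e^{-(x+B)t}\big)\Big]\ge\frac{x}{x+\delta y}\,(1-e^{-xt}),\qquad B\sim\mathrm{Bin}(y,\delta).$$
So this fails with probability at most $e^{-kmt}+k^{-2}$ in the home clique, and at most $(1+e^{-at})/2$ in each side clique. With $J\sim\mathrm{Bin}(g,\frac12)$,
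$$\mathbb P(w\text{ dangerous}\mid w\in R)\le\int_0^\infty e^{-t}\Big(e^{-kmt}+\frac1{k^2}\Big(\frac{1+e^{-at}}2\Big)^g\Big)dt\le\frac1{km}+\frac1{k^2}\,\mathbb E\frac1{1+aJ}.$$
Moreover,
$$\mathbb E\frac1{1+aJ}\le2^{-g}+\frac2a\,\mathbb E\frac1{1+J}\le\frac1m+\frac4{ag}=\frac5m.$$
As $k\ge5$, the conditional probability is at most $2/(km)$. Multiplying by $\delta\le1/k$ gives the bound on $\beta$. $\square$

### 4.3 Bounding the Cost of Pivot

Call a center *safe* if none of its leaves is dangerous. Every neighbor that precedes a center is a sampled leaf, so a safe center is a pivot. A center is safe with probability
$$q=(1-\beta)^d\ge e^{-2\beta d}\ge1/m.$$

Let $X$ count the safe centers, so $\mathbb EX\ge d$. Two centers share at most one leaf, so both are safe with probability at most $q^2/(1-\beta)\le2q^2$. Thus $\mathbb EX^2\le\mathbb EX+2(\mathbb EX)^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality gives $\mathbb P(X\ge d/2)\ge1/12$.

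By Hoeffding's inequality, the probability that some center has fewer than $d/8$ free leaves is at most $d^2e^{-2d/56^2}<1/24$. So with probability at least $1/24$, at least $d/2$ centers are pivots and each has at least $d/8$ free leaves.

A free leaf adjacent to a pivot center joins the earliest such center. The $i$th pivot center loses at most one free leaf to each earlier one, so it takes at least $d/8-(i-1)$ leaves. Hence at least $d/16$ clusters contain at least $d/16$ leaves each. Leaves are pairwise non-adjacent, so $\mathbb E[\mathrm{ALG}]=\Omega(d^3)$. The ratio is
$$\Omega(d/m)=\Omega(k^2\ln m)=\Omega(1/\delta^4).$$
This proves Theorem 3.

## 5 The Optimal Ratio for Every Sample Distribution

We now let $S$ have any distribution $\mathcal D$ on subsets of $V$. Recall that $h=\max_L|L|\,\mathbb P(S\cap L=\emptyset)$.

**Theorem 4.** *There is a deterministic polynomial-time algorithm, not depending on $\mathcal D$, such that $\mathbb E[\mathrm{ALG}]=O(1+h)\,\mathrm{OPT}$ for every $G$ and every $\mathcal D$.*

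**Theorem 5.** *For every $\mathcal D$, every randomized algorithm has competitive ratio at least $(1+h)/4$, even if it knows $\mathcal D$.*

*Proof of Theorem 5.* We follow the argument of Lattanzi et al. for uniform samples. Assume $h>3$, as otherwise there is nothing to prove. Let $L$ attain $h$, and fix distinct $u,v\in L$. Let $G_0$ have no positive edges. Let the positive edges of $G_1$ be all pairs in $L$ except $uv$, so its optimum is at most $1$.

When $S\cap L=\emptyset$, send $u$ and $v$ first. The two inputs look the same until both have been placed. An algorithm with a finite ratio has cost zero on $G_0$, so it separates $u$ from $v$. On $G_1$ it then pays at least $|L|-2$. Its ratio is at least $(|L|-2)\,\mathbb P(S\cap L=\emptyset)\ge h-2\ge(1+h)/4$. $\square$

The proof of Theorem 4 has two parts. We first bound the cost for a fixed sample, by showing that only vertices with many disagreements can disturb an optimal cluster. We then average over the sample.

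### 5.1 The Algorithm

Say that $S$ arrives at time $0$ and the online vertex $v_t$ at time $t\ge1$. Let $V_t$ be the vertices present at time $t$, and write $N_t[v]=N[v]\cap V_t$ and $C_t=C\cap V_t$.

At time $t$, vertex $u$ is *$\eta$-close* to $w$ if $|N_t[u]\triangle N_t[w]|\le\eta|N_t[w]|$. Vertex $w$ is a *candidate* if at least half of the vertices in $N_t[w]$ are $\frac1{10}$-close to $w$.

**Tracking algorithm**

1. At each time $t$, partition $V_t$ into *groups*. Each vertex picks the first candidate, in a fixed order, to which it is $\frac15$-close. Vertices with the same pick form a group. A vertex with no pick forms its own group.
2. At time $0$, each group becomes a cluster, and the group *owns* that cluster.
3. At time $t\ge1$, a group $A$ *continues* a group $B$ of time $t-1$ if $A\cap B$ contains more than half of $B$ and more than half of $A\setminus\{v_t\}$. If $A$ continues $B$ and the cluster owned by $B$ has at most $2|A|$ vertices, then $A$ inherits that cluster. Every other group receives a fresh empty cluster.
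4. Place $v_t$ in the cluster owned by its group.

Groups are internal to the algorithm, and no vertex ever changes its cluster. Continuation is one-to-one, so a cluster has at most one owner at any time.

**Lemma 2.** *Just after $v$ is placed, its cluster has at most $7|N[v]|$ vertices.*

*Proof.* The cluster has at most $2|A|+1$ vertices, where $A$ is the group of $v$. So it suffices to show that $|A|\le3|N_t[v]|$. This is clear if $v$ has no pick.

Otherwise let $w$ be its pick and let $X=N_t[w]$. Let $T$ be the vertices of $X$ that are $\frac1{10}$-close to $w$. Each $u\in A$ has $|N_t[u]\cap T|\ge|T|-|X|/5\ge\frac35|T|$. Each $y\in T$ has $|N_t[y]|\le\frac{11}{10}|X|$. Double counting gives $|A|\le\frac{11}6|X|$. Finally, $|N_t[v]|\ge\frac45|X|$. $\square$

### 5.2 Bounding the Cost for a Fixed Sample

For an optimal cluster $C$, let $\mathrm{err}_C(v)=\mathrm{err}(v)$ if $v\in C$, and $\mathrm{err}_C(v)=|N[v]\cap C|$ otherwise. A disagreement has two endpoints and touches at most two clusters, so $\sum_{C,v}\mathrm{err}_C(v)\le4\,\mathrm{OPT}$. Define
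$$Z_C=\{v\in V:\ 25\,\mathrm{err}_C(v)>|S\cap C|\}.$$
In the next two lemmas, $C$ is fixed and $z=|Z_C|$.

**Lemma 3.** *If $|C_t|\ge\max\{1,25z\}$, then some group $A_t$ of time $t$ satisfies $A_t\triangle C_t\subseteq Z_C$.*

*Proof.* Let $s=|C_t|$ and $\Gamma=C_t\setminus Z_C$, so $|C_t\setminus\Gamma|\le s/25$. Each $y\in\Gamma$ has $|N_t[y]\triangle C_t|\le|S\cap C|/25\le s/25$. The neighborhoods of $y,y'\in\Gamma$ therefore differ in at most $2s/25\le|N_t[y]|/12$ vertices. Also $|N_t[y]\setminus\Gamma|\le2s/25$. So every $y\in\Gamma$ is a candidate, and hence has a pick.

Suppose some vertex of $\Gamma$ is $\frac15$-close to a candidate $w$. Let $X=N_t[w]$ and $x=|X|$. Then $|X\triangle C_t|\le x/5+s/25$, which gives $0.8s\le x\le1.3s$. Hence
$$|X\setminus\Gamma|\le x/5+2s/25\le0.3x.$$
As $w$ is a candidate, some vertex of $\Gamma$ must be $\frac1{10}$-close to $w$. Since $2s/25\le x/10$, every vertex of $\Gamma$ is then $\frac15$-close to $w$.

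It follows that all vertices of $\Gamma$ have the same pick $w$. Let $A_t$ be their group. Every $u\in A_t$ has
$$|N_t[u]\triangle C_t|\le x/5+x/10+s/25<s/2.$$
If $u\notin C$, this gives $\mathrm{err}_C(u)>s/2$, so $u\in Z_C$. $\square$

**Lemma 4.** *There is a set $K_C$, either empty or a final cluster of the algorithm, with $|C\setminus K_C|\le56z$ and $|K_C\setminus C|\le53z$.*

*Proof.* If $|C|<25z$, take $K_C=\emptyset$. Otherwise let $\tau$ be the first time at which Lemma 3 applies. It applies at all later times too. For $t>\tau$, both $A_{t-1}$ and $A_t\setminus\{v_t\}$ contain $C_{t-1}\setminus Z_C$ and are contained in $C_{t-1}\cup Z_C$. Since $|C_{t-1}|>3z$, the group $A_t$ continues $A_{t-1}$.

We claim that at each time $t\ge\tau$, the cluster owned by $A_t$ has at most $53z$ vertices outside $C$. Those placed from time $\tau$ on belong to $Z_C$. Vertices placed earlier are present only if $\tau\ge1$ and $A_\tau$ inherited the cluster, and then there are at most $2|A_\tau|$ of them. If $\tau\ge1$ and $z\ge1$, then $|C_\tau|=25z$, so $2|A_\tau|\le52z$. If $\tau\ge1$ and $z=0$, then $A_\tau=\{v_\tau\}$ inherits nothing. This proves the claim.

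Let $\sigma$ be the last time $t>\tau$ at which $A_t$ receives a fresh cluster, or $\sigma=\tau$ if there is none. If $\sigma>\tau$, the previous cluster $K$ was too large to inherit, so
$$2(|C_\sigma|-z)\le2|A_\sigma|<|K|\le|C_\sigma|+53z.$$
In either case, at most $55z$ vertices of $C$ arrive before time $\sigma$. Let $K_C$ be the cluster owned by $A_\sigma$. It receives every vertex of $C\setminus Z_C$ that arrives from time $\sigma$ on. $\square$

We now count the algorithm's disagreements that the optimum does not make.

A cut positive edge inside $C$ has an endpoint in $C\setminus K_C$. There are at most $56|Z_C||C|$ such edges.

Charge a negative edge between optimal clusters to its later endpoint $v$, breaking ties arbitrarily, and let $C=C(v)$. If $v\in K_C$, it is charged at most $53|Z_C|$. If $v\notin K_C$, Lemma 2 shows that it is charged at most $7(|C|+\mathrm{err}(v))$. Summing,
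$$\mathrm{ALG}\le15\,\mathrm{OPT}+501\sum_C|C|\,|Z_C|.\tag{1}$$

### 5.3 Averaging over the Sample

The definition of $h$ mentions only sets that the sample misses entirely. It also controls small intersections.

**Lemma 5.** *For every $L\subseteq V$ and integer $i\ge1$, we have $|L|\cdot\mathbb P(|S\cap L|<i)\le i(1+3h)$.*

*Proof.* Form $L'$ by keeping each vertex of $L$ with probability $1/i$, independently of each other and of $S$. Conditioning on $L'$ shows that $\mathbb E\big[|L'|\,\mathbf 1(S\cap L'=\emptyset)\big]\le h$.

Now condition on $S$, and let $s=|S\cap L|$. If $s<i$, the conditional expectation is
$$\Big(1-\frac1i\Big)^s\,\frac{|L|-s}{i}\ge\frac{|L|-s}{3i}.$$
Thus $\mathbb E[(|L|-s)\mathbf 1(s<i)]\le3ih$. Adding $\mathbb E[s\,\mathbf 1(s<i)]\le i$ finishes the proof. $\square$

Apply Lemma 5 with $L=C$ and $i=25\,\mathrm{err}_C(v)$, for each pair with $\mathrm{err}_C(v)\ge1$. This gives
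$$\mathbb E\sum_C|C||Z_C|\le25(1+3h)\sum_{C,v}\mathrm{err}_C(v)\le100(1+3h)\,\mathrm{OPT}.$$
Together with (1), this proves Theorem 4.

**Corollary 1.**

1. *The tracking algorithm is $O(1/\delta)$-competitive under any number of adaptive insertions. This holds even if $R$ is replaced by a set containing the vertices pairwise independently, each with probability at least $\delta$.*
2. *Let $0\le\alpha<\epsilon<1$, with $\alpha n$ and $\epsilon n$ integers. In the $\epsilon$-random sample with $\alpha$-corruption model of Lattanzi et al., the optimal ratio is $\Theta(\frac{1-\alpha}{\epsilon-\alpha})$.*
3. *For every square $n$, there is a sample distribution on which the tracking algorithm has ratio $O(1)$ and semi-online Pivot has ratio $\Omega(\sqrt n)$.*

*Proof.* For the first part, both kinds of $R$ satisfy $\mathrm{Var}\,|R\cap L|\le\mathbb E|R\cap L|$. Chebyshev's inequality gives $\mathbb P(R\cap L=\emptyset)\le1/(\delta|L|)$. Since $S\supseteq R$, we have $h\le1/\delta$.

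For the second part, a random fraction $r=\frac{\epsilon-\alpha}{1-\alpha}$ of the uncorrupted vertices is sampled. Hence $h\le\max_\ell\ell(1-r)^\ell\le1/r$. A set of $\lfloor1/(2r)\rfloor$ uncorrupted vertices is missed with probability at least $1/2$. So $1+h=\Theta(1/r)$, and Theorems 4 and 5 apply.

For the third part, let $\delta=1/\sqrt n$. With probability $\delta$, draw $S$ as in Theorem 1. Otherwise set $S=V$. Then $h\le\delta\cdot(1/\delta)=1$, while Pivot has ratio at least $\delta\cdot\Omega(n)$. $\square$

## 6 Conclusion

The $O(1/\delta)$ guarantee for semi-online Pivot does not extend to vertices inserted after the sample is drawn, and reordering the sample cannot restore it. The problem itself stays as easy as before. For every sample distribution, its optimal ratio is determined, up to a constant factor, by the sets that the sample can miss.

We have not determined the ratio of Pivot under adaptive insertions when $\delta$ is fixed and $n\to\infty$. It lies between $\Omega(1/\delta^4)$ and $O(\log^2n/\delta^2)$, and we do not know whether it is bounded.

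## A Analysis: Proof of Theorem 2

In any order, the cost of Pivot is at most the number of triangles with exactly two positive edges [Ailon et al., 2008]. Each such triangle contains an optimal disagreement, so $\mathrm{ALG}\le n\,\mathrm{OPT}$. It remains to prove the bound $O(\log^2n/\delta^2)$, and we may assume $\mathrm{OPT}\ge1$.

For a fixed nonempty set $L$ and any continuous convex $f$, Hoeffding [1963, Theorem 4] gives $\mathbb Ef(|R\cap L|)\le\mathbb Ef(\mathrm{Bin}(|L|,\delta))$. Consequently,
$$\mathbb E\frac1{1+|R\cap L|}\le\frac1{\delta|L|},\qquad\mathbb P\Big(|R\cap L|<\frac{\delta|L|}2\Big)\le e^{-\delta|L|/8}.\tag{2}$$

Call $x$ a *stray* unless $C(x)$ contains a pivot and $x$ joins the first pivot in $C(x)$. A vertex with $\mathrm{err}(x)=0$ is never a stray. Define the *weight* $\omega(x)$ to be $|N[x]|$ if $x$ is a stray, and $\mathrm{err}(x)$ otherwise.

### A.1 Bounding the Total Weight

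**Lemma 6.** $\mathbb E\sum_x\omega(x)=O(\mathrm{OPT}/\delta)$.

*Proof.* Fix an optimal cluster $C$. Let $E_C=\sum_{x\in C}\mathrm{err}(x)$ and $\Delta=2E_C/|C|$. The set $Y=\{y\in C:\mathrm{err}(y)\le\Delta\}$ has at least $|C|/2$ vertices. Condition on $S$, and let $j=|S\cap Y|$.

Fix $x\in C$ with $\mathrm{err}(x)\ge1$. Let $Y'=S\cap Y\cap N[x]$ and $j'=|Y'|$, so $j'\ge j-\mathrm{err}(x)$. For $y\in Y'$, let
$$B_y=(N[y]\setminus C)\cup(N[x]\triangle C).$$
This set is disjoint from $Y'$ and has size at most $b=\Delta+\mathrm{err}(x)$.

Suppose some $y\in Y'$ precedes all of $B_y$. Then the pivot that $y$ joins lies in $C$, so the first pivot in $C$ comes no later than $y$. Up to that point, a vertex is in $C$ if and only if it is in $N[x]$. Hence $x$ is not a stray.

Order $S$ by independent exponential clocks of rate one. Let $\tau_y$ be the least clock in $B_y\cap S$, or $\infty$ if this set is empty. If $j'\ge1$, conditioning on the clocks outside $Y'$ and using the AM–GM inequality gives
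$$\mathbb P(x\text{ is a stray}\mid S)\le\mathbb E\prod_{y\in Y'}e^{-\tau_y}\le\frac1{j'}\sum_{y\in Y'}\mathbb Ee^{-j'\tau_y}\le\frac b{b+j'}.$$
The final bound is trivial if $j'=0$. Since $b+j'\ge\max\{1,j\}$, it is at most $2b/(1+j)$.

The values of $b$ sum to at most $3E_C$ over $x\in C$, and $j\ge|R\cap Y|$. By (2), the expected number of strays in $C$ is at most $12E_C/(\delta|C|)$. A stray $x\in C$ has weight at most $|C|+\mathrm{err}(x)$. Summing over $C$ proves the lemma. $\square$

### A.2 Bounding the Size of a Cluster

The next lemma replaces the sparsification lemma of Lattanzi et al. Its union bound is of the kind used for sample compression [Littlestone and Warmuth, 1986]. Let $K_p$ be the cluster of $p$ if $p$ is a pivot, and let $K_p=\emptyset$ otherwise.

**Lemma 7.** *With probability at least $1-4/n^2$, the following holds for every vertex $p$ and every integer $D>|K_p\cap S|$. The set $K_p$ contains $O(D\log^2n/\delta)$ vertices of weight at most $D$.*

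*Proof.* The case $D>n$ is trivial, so fix $p$ and $1\le D\le n$. Consider two pairs of sets:

- $W=N[p]$ and $L=\{x\in N[p]:|N[x]|\le D\}$.
- $W=C(p)$ and $L=\{x\in N[p]\cap C(p):\mathrm{err}(x)\le D\}$.

In both cases $L\subseteq W\cap N[p]$, and each vertex of $L$ has at most $D$ neighbors outside $W$.

Strays in $K_p$ of weight at most $D$ lie in the first set $L$, and a pivot $p$ is the only pivot in $N[p]$. Non-strays in $K_p$ of weight at most $D$ lie in the second set $L$, and they exist only if $p$ is the first pivot in $C(p)$. So for each pair it suffices to bound $|K_p\cap L|$ when $p$ is the first pivot in $W$.

Call a pivot *active* if its cluster meets $L\cap S$. Active pivots belong to $S$. Condition on $S$. Each successive pivot in $S$ is uniform among the unclustered vertices of $S$. If $U$ is the unclustered part of $L\cap S$, the next pivot is active exactly when it lies in $N[U]$. We have $U\subseteq W$ and $|N[U]\setminus W|\le D|U|$. So, given the past, each active pivot lies in $W$ with probability at least $1/(D+1)$.

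Let $r=\lceil4(D+1)\ln n\rceil$. Except with probability $n^{-4}$, at most $r$ active pivots precede the first pivot in $W$.

There are at most $(n+1)^r$ sets $L\setminus N[P]$ with $|P|\le r$, and this family does not depend on $R$. By (2), except with probability $n^{-4}$, every set $L'$ in the family satisfies
$$\delta|L'|\le2|R\cap L'|+8(r+4)\ln(n+1).\tag{3}$$

Suppose that neither exception occurs and that $p$ is the first pivot in $W$. Let $P$ be the set of active pivots before $p$, and let $L'=L\setminus N[P]$. Then $K_p\cap L\subseteq L'$. Also $L'\cap S\subseteq K_p$, because an earlier pivot that takes a vertex of $L\cap S$ belongs to $P$. Since $R\subseteq S$, inequality (3) gives
$$|K_p\cap L|=O\big((|K_p\cap S|+D\log^2n)/\delta\big).$$
A union bound over $p$, $D$ and the two pairs finishes the proof. $\square$

### A.3 Bounding the Cost of Pivot

The failure of Lemma 7 contributes at most $2\le2\,\mathrm{OPT}$ to the expected cost. Assume that its conclusion holds, and count the disagreements that the optimum does not make.

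A cut positive edge inside an optimal cluster has a stray endpoint. There are at most $\sum_x\omega(x)$ such edges.

Next consider the negative edges in $K_p$ that join different optimal clusters. Each has an endpoint in $K_p\setminus C(p)$, a set of size at most $\mathrm{err}(p)$. Let $D_p=1+|K_p\cap S|$. By Lemma 7, only $O(\mathrm{err}(p)D_p\log^2n/\delta)$ of these edges have both weights at most $D_p$. Charge each remaining edge to an endpoint $x$ of maximum weight. Lemma 7 with $D=\omega(x)$ shows that $x$ is charged $O(\omega(x)\log^2n/\delta)$. Therefore
$$\mathrm{ALG}\le\mathrm{OPT}+O\Big(\frac{\log^2n}\delta\Big)\Big(\sum_p\mathrm{err}(p)D_p+\sum_x\omega(x)\Big).\tag{4}$$

Finally, we show that $\mathbb E|K_p\cap S|\le1$. Condition on $S$. If $p\notin S$, then $K_p\cap S$ is empty. Otherwise, consider a step at which $p$ is unclustered and $U$ is the unclustered part of $S$. The expected contribution of this step to $|K_p\cap S|$ is $|N[p]\cap U|/|U|$. This is also the probability that $p$ is clustered in this step. Since $p$ is clustered exactly once, the contributions sum to $1$ in expectation.

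Thus $\mathbb ED_p\le2$. Taking expectations in (4) and applying Lemma 6 gives $\mathbb E[\mathrm{ALG}]=O(\log^2n/\delta^2)\,\mathrm{OPT}$. This proves Theorem 2.
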